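# Sharp Error Bounds for Approximate Policy Iteration with Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Munos (2003) bounded the asymptotic loss of Approximate Policy Iteration by $2\gamma/(1-\gamma)^2$ times a weighted quadratic norm of the evaluation errors. Known ways of removing one factor $1/(1-\gamma)$ evaluate randomized or non-stationary policies, or require a known bound on the errors in maximum norm.

We give an improvement step that needs none of these. Its iterates are deterministic stationary policies, and their loss satisfies a bound of the same form, almost surely and in every weighted $L_p$ norm, with the constant $2\gamma(1+\gamma)/(1-\gamma)$. No rule using the same information has a smaller constant, and full knowledge of the transition probabilities could lower it by at most $2\gamma^2$. We also prove a geometric rate of convergence and apply the bounds to linear function approximation.

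## 1. Introduction

Consider a Markov Decision Process (MDP) with a set $X$ of $N$ states, a finite action set $A$, transition probabilities $P(i,a,j)$, expected rewards $r(i,a)$ and discount factor $\gamma\in(0,1)$. A *policy* is always a map $\pi:X\to A$. A *lottery* $\lambda$ assigns to each state $i$ a distribution $\lambda(\cdot|i)$ on $A$, so policies are special lotteries. Put

$$T_aV(i)=r(i,a)+\gamma\sum_jP(i,a,j)V(j).$$

Averaging over $a\sim\lambda(\cdot|i)$ gives the operator $T^\lambda V=r^\lambda+\gamma P^\lambda V$, whose fixed point is the value function $V^\lambda$. We fix an optimal policy $\pi^*$, with value $V^*$. Distributions on $X$ are row vectors, $\|\cdot\|_{p,\mu}$ is the norm of $L_p(\mu)$, and $\|\cdot\|_\mu=\|\cdot\|_{2,\mu}$.

**Approximate Policy Iteration** computes an estimate $V_k$ of $V^{\pi_k}$, forms the table $q_k(i,a)=T_aV_k(i)$, and lets $\pi_{k+1}(i)$ maximize $q_k(i,\cdot)$. Theorem 1 of Munos (2003) states that, for every distribution $\mu$,

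$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\mu\le\frac{2\gamma}{(1-\gamma)^2}\limsup_{k\to\infty}\|V_k-V^{\pi_k}\|_{\widetilde\mu_k},\tag{1}$$

where $\widetilde\mu_k$ is an explicit distribution depending on $\mu$, $\pi_k$, $\pi_{k+1}$ and $\pi^*$. A companion inequality, with the same constant, uses the Bellman residual. Later analyses refine the norms and the distributions (Farahmand et al., 2010; Scherrer, 2014). The constant itself is attained by the greedy step (Bertsekas & Tsitsiklis, 1996, Example 6.4), so it can only be lowered by changing that step. For fitted Q-iteration, even sampling noise can cause a similar amplification (Xi & Xie, 2026).

Several changes are known to give a loss linear in $1/(1-\gamma)$:

- One may use *non-stationary* policies (Scherrer & Lesner, 2012; Scherrer, 2014).
- One may evaluate *lotteries* produced by a no-regret learner at each state (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2019). This bounds the average or the best iterate (Agarwal et al., 2021). Vieillard et al. (2020) bound the last iterate of a related value iteration scheme.
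- Confident Approximate Policy Iteration (Weisz et al., 2022) keeps deterministic stationary policies and is the closest earlier result. It must be given a bound $\varepsilon$ on $\|V_k-V^{\pi_k}\|_\infty$, and then has asymptotic loss at most $4\gamma\varepsilon/(1-\gamma)$. Its proof rests on no state ever switching to a worse action, which a weighted norm cannot ensure.

Our main result, Theorem 1 in Section 2, keeps the policies and the weighted norms of (1), needs no knowledge of the error level, and replaces the constant by

$$\frac{2\gamma(1+\gamma)}{1-\gamma}=(1-\gamma^2)\,\frac{2\gamma}{(1-\gamma)^2}.$$

For every $\gamma$, this is also below $4\gamma/(1-\gamma)$. Theorem 2 shows that the new constant is optimal, and Theorem 3 gives a geometric rate. Section 3 treats linear architectures. All proofs are in the appendices.

The improvement step is assembled from known tools. The first is regret matching (Hart & Mas-Colell, 2000) in its polynomial form (Cesa-Bianchi & Lugosi, 2003); Kash et al. (2020) also run regret matching state by state. The second is a determinantal formula expressing the value of a lottery as a mixture of values of policies (Attia & Oliu-Barton, 2019, Lemma 3.2; see also Dadashi et al., 2019). The third is the algorithm of Wilson (1996), which we use to sample that mixture.

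## 2. Weighted Norm Bounds

### 2.1. The improvement step

To a lottery $\lambda$ we associate the weights

$$\nu_\lambda(\pi)=\frac{\det(I-\gamma P^\pi)}{\det(I-\gamma P^\lambda)}\prod_{i\in X}\lambda(\pi(i)|i).\tag{2}$$

They form a probability distribution on policies (Lemma 1). Set $m=\max(2,2\ln|A|)$ and $\kappa=\sqrt{3(m-1)}$, and choose step sizes $\alpha_k\in(0,1]$ with $\alpha_1=1$. Start from any lottery $\lambda_1$ and from *scores* $S_0(i,a)=0$. Iteration $k\ge1$ has three parts.

- *Selection.* Draw $\pi_k$ from $\nu_{\lambda_k}$, using fresh randomness.
- *Evaluation.* Obtain a function $V_k$ and put $q_k(i,a)=T_aV_k(i)$.
- *Update.* Put
$$S_k(i,a)=(1-\alpha_k)S_{k-1}(i,a)+\alpha_k\Big[q_k(i,a)-\sum_{a'}\lambda_k(a'|i)q_k(i,a')\Big].\tag{3}$$
Take $\lambda_{k+1}(a|i)$ proportional to $(S_k(i,a)^+)^{m-1}$, where $x^+=\max(x,0)$. If no score at $i$ is positive, keep $\lambda_{k+1}(\cdot|i)=\lambda_k(\cdot|i)$.

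The function $V_k$ may depend in any way on $\pi_k$ and on the past. In particular, its error may be biased or adversarial.

No determinant has to be computed. By Lemma 4, the action $\pi_k(i)$ can be found on demand from one simulated trajectory of mean length $1/(1-\gamma)$. If $V_1,\dots,V_{k-1}$ are stored, this takes $O(k|A|/(1-\gamma))$ one-step backups in expectation, whatever $N$ is.

### 2.2. Main result

Write $D^\pi=(1-\gamma)(I-\gamma P^\pi)^{-1}$, which is a stochastic matrix.

**Theorem 1** *Take $\alpha_k=1/k$, and suppose that all the numbers $V_k(i)$ and $r(i,a)/(1-\gamma)$ lie in a fixed interval of length $B$. For $j\le k$, define the stochastic matrices*

$$Q_k=\tfrac12\big(D^{\pi_{k+1}}P^{\pi_{k+1}}+D^{\pi^*}P^{\pi^*}\big),\qquad\widetilde Q_{k,j}=Q_k\,\frac{I+\gamma P^{\lambda_j}}{1+\gamma}.$$

*Then, almost surely, for all distributions $\mu$ and all $p\in[1,\infty]$,*

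$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_{p,\mu}\le\frac{2\gamma}{1-\gamma}\limsup_{k\to\infty}\Big\|\frac1k\sum_{j=1}^k(V_j-T^{\lambda_j}V_j)\Big\|_{p,\mu Q_k},\tag{4}$$

$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_{p,\mu}\le\frac{2\gamma(1+\gamma)}{1-\gamma}\limsup_{k\to\infty}\frac1k\sum_{j=1}^k\|V_j-V^{\pi_j}\|_{p,\mu\widetilde Q_{k,j}}.\tag{5}$$

*Moreover, fix $k$ and $\delta\in(0,1)$. With probability at least $1-\delta$, both inequalities hold for $\pi_{k+1}$ without the limits, once we add to their right sides the term*

$$\frac{B\big(\kappa+2\sqrt{2\ln(2N/\delta)}\big)}{(1-\gamma)\sqrt k}.$$

The algorithm does not use $B$, $\mu$ or $p$. Boundedness costs nothing in (5), since clipping $V_k$ to the interval spanned by $r/(1-\gamma)$ cannot increase its error at any state. The residual in (4) is that of the lottery $\lambda_j$, and we do not claim (4) for the residual of $\pi_j$. The error in (5) is exactly the one in (1).

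**Remark 1** Each term of $\widetilde Q_{k,j}$ contains one resolvent, whereas the distribution in (1) contains a product of two. Suppose that $\mu$, pushed through any $t$ policies in turn, is at most $c(t)\rho$. Then

$$\mu\widetilde Q_{k,j}\le(1-\gamma)\sum_{t\ge0}\gamma^t\max\{c(t+1),c(t+2)\}\,\rho .$$

Changing the norm to $\rho$ therefore costs a single discounted sum of the $c(t)$, where (1) leads to a double sum (see Scherrer, 2014).

### 2.3. Optimality of the constant

An *improvement rule* chooses each policy from the earlier policies, the earlier tables $q_j$, and its own random draws. We may also give it information about $P$. It sees the rewards only through the tables, since a rule knowing both $P$ and $r$ would need no evaluation.

Say that a rule *has constant $c$* if, for every finite MDP with discount factor $\gamma$ and every evaluation procedure with bounded outputs, almost surely

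$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le c\,\limsup_{k\to\infty}\|V_k-V^{\pi_k}\|_\infty.\tag{6}$$

Any bound of the form (1) or (5), valid for all $\mu$, implies (6) with the same constant, whatever distributions appear on its right side. The rule of Section 2.1 uses only the tables and the determinants $\det(I-\gamma P^\pi)$ of the policies.

**Theorem 2** *Fix $\gamma\in(0,1)$.*

1. *Among the rules that are given the determinants $\det(I-\gamma P^\pi)$, the smallest constant is exactly $\dfrac{2\gamma(1+\gamma)}{1-\gamma}$.*
2. *No rule, even if it is given all of $P$, has a constant below $\dfrac{2\gamma(1+\gamma^2)}{1-\gamma}=\dfrac{2\gamma(1+\gamma)}{1-\gamma}-2\gamma^2$.*

The lower bounds place no limit on memory or computation, and they use only two actions. As $\gamma\to1$, the leading term $4/(1-\gamma)$ remains necessary even when the rule is told the limiting error level (Remark 3).

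### 2.4. Rate of convergence

With a constant step size, the transient term decays geometrically. Let $\rho$ be the distribution in which the errors are controlled. Call a distribution $\mu$ *$C$-covered* if $\mu D^\pi\le C\rho$ and $\mu D^\pi P^{\pi'}\le C\rho$ for all policies $\pi,\pi'$.

**Theorem 3** *Suppose that $\rho$ and $\mu$ are $C$-covered, and that $\mathbb E\|V_k-V^{\pi_k}\|_\rho^2\le\varepsilon^2$ for all $k$. Put*

$$\Lambda=\frac{(\kappa+2)\sqrt C}{1-\gamma},\qquad B_0=\frac{\max r-\min r}{1-\gamma},$$

*and take $\alpha_k=\alpha\le1/(16\Lambda^2)$ for $k\ge2$. Then, for every $k\ge1$,*

$$\big(\mathbb E\|V^*-V^{\pi_{k+1}}\|_\mu^2\big)^{1/2}\le\frac{6\gamma\sqrt C}{1-\gamma}\,\varepsilon+2\Lambda(B_0+2\varepsilon)(1-\alpha)^{(k-1)/2}.$$

The step size does not depend on $\varepsilon$, and $N$ does not appear. With the largest allowed $\alpha$, the second term halves every $O(Cm/(1-\gamma)^2)$ iterations. This is slower than the rate $\gamma^k$ that Weisz et al. (2022) obtain under their max-norm assumption.

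## 3. Approximate Policy Evaluation

### 3.1. Linear architectures

Let the estimates belong to a linear space $\mathcal F$ of functions on $X$. We use the two assumptions of Munos (2003).

**Hypothesis 1 (Approximation)** *Each policy $\pi$ has a distribution $\rho_\pi$ such that $V^\pi$ is within $\varepsilon$ of $\mathcal F$ in the norm $\|\cdot\|_{\rho_\pi}$.*

**Hypothesis 2 (Uniform stochasticity)** *There are a distribution $\overline\mu>0$ and a constant $C$ with $P(i,a,j)\le C\overline\mu(j)$ for all $i,a,j$.*

If $\rho_\pi=\rho$ for all $\pi$ and $V_k$ is the orthogonal projection of $V^{\pi_k}$ on $\mathcal F$, Hypothesis 1 is precisely the error condition of Theorem 3. We now turn to two estimates that solve small linear systems. In both cases $\alpha_k=1/k$.

### 3.2. The Quadratic Residual solution

**Theorem 4** *Assume Hypothesis 2, and Hypothesis 1 with $\rho_\pi=\overline\mu$. Let $V_k$ minimize $\|V-T^{\lambda_k}V\|_{\overline\mu}$ over $\mathcal F$. Then, almost surely,*

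$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le\frac{2\gamma}{1-\gamma}\sqrt C\,(1+\gamma\sqrt C)\,\varepsilon.$$

Under these hypotheses, Theorem 2 of Munos (2003) has the same expression with $(1-\gamma)^2$ in the denominator. Although we minimize the residual of a lottery, Hypothesis 1 is needed only for policies.

### 3.3. The Temporal Difference solution

**Theorem 5** *Assume Hypotheses 1 and 2, where $\rho_\pi$ is stationary for $P^\pi$ and $\rho_\pi\ge\overline\mu/\beta$. Let $V_k$ be the fixed point of $\Pi_kT^{\pi_k}$, where $\Pi_k$ projects orthogonally on $\mathcal F$ in $L_2(\rho_{\pi_k})$. Then, almost surely,*

$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le\frac{2\gamma\sqrt{1+\gamma}}{(1-\gamma)^{3/2}}\sqrt{\beta C}\,\varepsilon.$$

The corresponding bound for the greedy step is $2\gamma\sqrt{\beta C}\,\varepsilon/(1-\gamma)^3$ (Munos, 2003, Theorem 3).

## 4. Conclusion

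Deterministic stationary policies and weighted evaluation errors are compatible with a loss linear in the horizon at every late iterate. For rules that see the tables and the determinants, the best constant is $2\gamma(1+\gamma)/(1-\gamma)$. Our implementation pays for this by storing the past estimates and simulating transitions. We do not know whether the tables alone suffice, or whether an equally cheap rule satisfies (4) with the residuals of the policies themselves.

## A. Proof of Theorem 1

The first three lemmas hold for arbitrary step sizes. Put $R^\pi=(I-\gamma P^\pi)^{-1}$ and $R^*=R^{\pi^*}$; both have nonnegative entries. Define

- the **loss** $l_k=V^*-V^{\pi_k}\ge0$,
- the **error** $e_k=V_k-V^{\pi_k}$,
- the **residual** $b_k=V_k-T^{\lambda_k}V_k$,
- the **selection noise** $\xi_k=V^{\pi_k}-T^{\lambda_k}V^{\pi_k}$.

These satisfy

$$b_k=(I-\gamma P^{\lambda_k})e_k+\xi_k.\tag{7}$$

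The weights $w_{k,j}=\alpha_j\prod_{t=j+1}^k(1-\alpha_t)$, for $1\le j\le k$, sum to one. A bar denotes the weighted average, as in $\overline b_k=\sum_jw_{k,j}b_j$. Inequalities, squares and absolute values of vectors are componentwise.

**Lemma 1** *The weights (2) form a probability distribution, and $\sum_\pi\nu_\lambda(\pi)V^\pi=V^\lambda$. Consequently $(\xi_k)$ is a martingale difference sequence.*

Proof: We follow Attia and Oliu-Barton (2019). The function $t\mapsto\det(I-tP^\lambda)$ equals 1 at $t=0$ and has no zero in $[0,\gamma]$, so all the determinants are positive.

Row $i$ of $I-\gamma P^\lambda$ is the $\lambda(\cdot|i)$-average of the rows given by the individual actions. Multilinearity in the rows yields

$$\det(I-\gamma P^\lambda)=\sum_\pi\det(I-\gamma P^\pi)\prod_i\lambda(\pi(i)|i),$$

so the weights sum to one. By Cramer's rule, $\det(I-\gamma P^\lambda)V^\lambda(x)$ is the determinant obtained on replacing column $x$ by $r^\lambda$. The same expansion applies to this determinant and gives the mixture identity.

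Given the first $k-1$ iterations, $V^{\pi_k}$ therefore has mean $V^{\lambda_k}$. Since $T^{\lambda_k}$ is affine, $\xi_k$ has conditional mean zero. □

Next, put

$$s_k(i)=\max_aS_k(i,a),\qquad G_k(i)=\max_aq_k(i,a)-\min_{a:\lambda_k(a|i)>0}q_k(i,a).$$

**Lemma 2** *If $\lambda_{k+1}(a|i)>0$, then $S_k(i,a)\ge0$. Moreover,*

$$0\le s_k\le\kappa\Big(\sum_{j=1}^kw_{k,j}^2G_j^2\Big)^{1/2}.$$

Proof: Fix $i$ and drop it from the notation. Let $g\in\mathbb R^A$ be the bracket in (3), so that $\langle\lambda_k,g\rangle=0$.

The first claim holds for $k=0$. It is also immediate whenever $S_k$ has a positive entry. Otherwise $S_k\le0$, while by induction

$$\langle\lambda_k,S_k\rangle=(1-\alpha_k)\langle\lambda_k,S_{k-1}\rangle\ge0.$$

Thus $S_k$ vanishes on the support of $\lambda_k=\lambda_{k+1}$. This proves the first claim, and with it $s_k\ge0$.

For the upper bound, let $F(x)=(\sum_a|x_a|^m)^{2/m}$. For $m\ge2$ we have the standard inequality (Dümbgen et al., 2010)

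$$F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+(m-1)F(h).$$

Take $x=(1-\alpha_k)S_{k-1}^+$. Let $h=\alpha_kg$ on the support of $\lambda_k$, and $h=\alpha_kg^+$ elsewhere. Then $S_k^+\le|x+h|$ and $|h|\le\alpha_kG_k$. The gradient $\nabla F(x)$ is zero or proportional to $\lambda_k$, so it is orthogonal to $h$. As $|A|^{2/m}\le3$,

$$F(S_k^+)\le(1-\alpha_k)^2F(S_{k-1}^+)+\kappa^2\alpha_k^2G_k^2.$$

Iterating and using $s_k^2\le F(S_k^+)$ completes the proof. □

The upper bound on the scores is a regret bound, of the kind used to control the average loss. Their sign on the support is what lets us control each individual policy.

**Lemma 3** *Every policy $\pi$ whose actions lie in the support of $\lambda_{k+1}$ satisfies*

$$V^*-V^\pi\le R^*s_k+(R^\pi-R^*)\overline b_k.\tag{8}$$

Proof: Unrolling (3) gives

$$S_k(\cdot,a)=T_a\overline V_k-\sum_jw_{k,j}T^{\lambda_j}V_j=T_a\overline V_k-\overline V_k+\overline b_k.$$

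For a policy $\sigma$, write $S_k^\sigma(i)=S_k(i,\sigma(i))$. Then

$$V^\sigma-\overline V_k=R^\sigma(T^\sigma\overline V_k-\overline V_k)=R^\sigma(S_k^\sigma-\overline b_k).\tag{9}$$

Subtract (9) for $\sigma=\pi$ from (9) for $\sigma=\pi^*$. The result follows from $S_k^{\pi^*}\le s_k$ and from $S_k^\pi\ge0$ (Lemma 2). □

The difference of resolvents in (8) is familiar from bounds based on the optimality residual (Munos, 2007; Xie & Jiang, 2020) and from Vieillard et al. (2020).

**Proof of Theorem 1:** Here $w_{k,j}=1/k$. The entries of $q_j$, $V^{\pi_j}$ and $T^{\lambda_j}V^{\pi_j}$ all lie in the given interval, so $G_j\le B$ and $|\xi_j|\le B$. Lemma 2 gives $s_k\le\kappa B/\sqrt k$.

Since $R^\pi=I+\frac\gamma{1-\gamma}D^\pi P^\pi$, Lemma 3 with $\pi=\pi_{k+1}$ yields

$$l_{k+1}\le\frac{2\gamma}{1-\gamma}Q_k|\overline b_k|+\frac{\kappa B}{(1-\gamma)\sqrt k}.\tag{10}$$

By (7),

$$Q_k|\overline b_k|\le\frac{1+\gamma}k\sum_{j=1}^k\widetilde Q_{k,j}|e_j|+\|\overline\xi_k\|_\infty.\tag{11}$$

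For any stochastic matrix $Q$, Jensen's inequality gives $\big\|Q|f|\big\|_{p,\mu}\le\|f\|_{p,\mu Q}$. Taking norms in (10) and (11) therefore proves both bounds at iteration $k$, for all $\mu$ and $p$, with remainder at most

$$\frac{\kappa B/\sqrt k+2\|\overline\xi_k\|_\infty}{1-\gamma}.$$

Finally, Lemma 1 and the Azuma–Hoeffding inequality give

$$\mathbb P(\|\overline\xi_k\|_\infty>t)\le2N\exp\big(-kt^2/(2B^2)\big).$$

This gives the finite-$k$ statement. By the Borel–Cantelli lemma, it also shows that $\overline\xi_k\to0$ almost surely, which gives (4) and (5). □

**Remark 2** The usual regret bound for lotteries also carries over. By (7) and (9),

$$\overline l_k=R^*\Big(S_k^{\pi^*}-\overline\xi_k+\gamma\sum_jw_{k,j}(P^{\lambda_j}-P^{\pi^*})e_j\Big).$$

So the *average* loss $\overline l_k$ obeys (5) with the constant $2\gamma/(1-\gamma)$ and the distributions $\frac12\mu D^{\pi^*}(P^{\lambda_j}+P^{\pi^*})$. These involve only states within one step of the optimal trajectories.

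It remains to justify the cost stated in Section 2.1. Give each state $i$ an infinite stack of independent cards $(a,j)$. On each card, $a\sim\lambda(\cdot|i)$. The pointer $j$ is a stop symbol $\partial$ with probability $1-\gamma$, and is otherwise drawn from $P(i,a,\cdot)$. Cards are generated when first needed and then remembered.

To find $\pi(x)$, run a walk from $x$ until it reaches $\partial$. At its $t$-th visit to a state, the walk follows the pointer on that state's $t$-th card. Let $\pi(x)$ be the action on the last card read at $x$. Every query starts again from the tops of the same stacks.

**Lemma 4** *The policy so defined has law $\nu_\lambda$, and the walk from any given state reads $1/(1-\gamma)$ cards on average.*

Proof: Within one walk no card is read twice, so its length is geometric.

We use the cycle-popping theorem (Wilson, 1996; Propp & Wilson, 1998). Repeatedly remove top cards whose pointers form a cycle. Almost surely this stops, and the final top cards do not depend on the order of removal. Their pointers form a tree directed towards $\partial$, whose probability is proportional to the product of the pointer probabilities.

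Removing the cycles of the walk from $x$ as they close is one way to begin. It leaves the last card read at $x$ on top, on a path to $\partial$, so that card is never removed. Hence, for all $x$ at once, $\pi(x)$ is the action on the final top card.

Removal depends only on the pointers, and the actions are independent given the pointers. A tree labelled with actions therefore has probability proportional to the product of its card probabilities. Fix the labels $\pi$ and sum over trees. The matrix-tree theorem gives $\det(I-\gamma P^\pi)\prod_i\lambda(\pi(i)|i)$. □

## B. Proofs of Theorems 2 and 3

### Proof of Theorem 2

The upper bound in part 1 follows from (5) with $p=\infty$ and $\mu$ uniform. For the lower bounds we build finitely many MDPs that present identical information to the rule. We then choose one according to what the rule does infinitely often, much as in impossibility proofs for learning in the limit (Gold, 1967). Write $H=1/(1-\gamma)$.

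**The base model.** Fix $\eta\in(0,\gamma)$, put $g_t=2\gamma+(t-1)\eta$, and choose $n$ with $g_n\ge4\gamma$. The states are $y_0,z_0,\dots,y_n,z_n$ and an absorbing state $o$.

At $y_t$, the action *stay* returns to $y_t$ with reward $-g_t$, and the action *leave* moves to $z_t$. All other rewards are zero, and the two actions coincide at all other states. For part 1, every $z_t$ moves to $o$. For part 2, $z_t$ moves to $y_{t+1}$, where $y_{n+1}=o$.

Let $e$ equal $1$ at each $y_t$, $-1$ at each $z_t$, and $0$ at $o$. Given $\pi$, the evaluator returns $V^\pi+e$. Throughout this proof, $V^\pi$ and $r$ refer to the base model.

**Models with the same tables.** Let $\pi^\circ$ always leave. For $u\in\mathbb R^X$, put $\Delta=(I-\gamma P^{\pi^\circ})u$. The model $M_u$ has the same transitions and the rewards

$$r(i,a)+\gamma\sum_jP(i,a,j)\Delta(j).$$

Its evaluator returns $V^\pi+e-\Delta$. The two changes cancel in every table entry.

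The true value of $\pi$ in $M_u$ is

$$V^\pi+R^\pi\Delta-\Delta=U^\pi+u-\Delta,\qquad\text{where}\quad U^\pi=R^\pi\big(r^\pi+\gamma(P^\pi-P^{\pi^\circ})u\big).$$

We draw two consequences.

- Differences between the values of policies in $M_u$ can be computed from $U^\pi$. This is the value of $\pi$ when staying at $y_t$ pays $-g_t+\gamma(u(y_t)-u(z_t))$ and everything else pays zero.
- If $u(y_t)=u(z_t)$ wherever $\pi$ stays, then $U^\pi=V^\pi$, and the evaluation error in $M_u$ is $e-u$.

**Choosing the model.** Suppose a rule has constant $c$, and run it on these tables. Let $\tau$ be the largest $t$ such that $\pi_k$ stays at $y_t$ for infinitely many $k$, with $\tau=-1$ if there is none. Choose $t$ with $\mathbb P(\tau=t)>0$. The law of $(\pi_k)$ is the same in every model that gives the rule the same information. We argue on the event $\{\tau=t\}$.

*Case $t=-1$.* Take $u=e$. The error is eventually zero. Staying at $y_0$ pays $-g_0+2\gamma=\eta$, so the loss is eventually at least $\eta H$. This contradicts (6), so the case cannot occur.

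*Case $t=n$.* In the base model the error has norm 1, and the loss at $y_n$ is infinitely often at least $g_nH$. Thus $c\ge4\gamma H$, which exceeds both claimed bounds.

*Case $0\le t<n$.* Take $u=2e$ on $\{y_{t+1},z_{t+1}\}$ and $u=0$ elsewhere. Every policy that leaves at $y_{t+1}$ has error $e-u$, of norm 1, and eventually $\pi_k$ is such a policy. Staying at $y_{t+1}$ pays $4\gamma-g_{t+1}$. Infinitely often $\pi_k$ stays at $y_t$. We compare it with a policy that leaves at $y_t$ and stays at $y_{t+1}$.

For part 2, this comparison at $y_t$ gives

$$c\ge\big[g_t+\gamma^2(4\gamma-g_t-\eta)\big]H\ge(2\gamma+2\gamma^3-\eta)H,\tag{12}$$

because the bracket increases with $g_t$, and $g_t\ge2\gamma-\eta$.

For part 1, we modify $M_u$ once more. Leaving $y_t$ now leads to $y_{t+1}$ with probability $1-\eta$, and to $z_t$ with probability $\eta$. The true values of these two states are the same for all policies that leave at $y_{t+1}$. We can therefore adjust the reward of the modified action so that its true action value is unchanged for all those policies.

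The rule cannot detect this modification:

- For policies that leave at $y_{t+1}$, keep the evaluator of $M_u$. Their values and errors are unchanged. The error is $-1$ at both $y_{t+1}$ and $z_t$, so the entry $q(y_t,\text{leave})$ is unchanged too.
- For the other policies, alter the returned value at $z_t$ to restore that entry. No other entry depends on this value. The evaluator stays bounded because there are finitely many policies.
- Every $P^\pi$ is triangular in the order $y_0,z_0,\dots,y_n,z_n,o$, and its diagonal is unchanged. Hence so are the determinants.

The same comparison at $y_t$ now gives

$$c\ge\big[g_t+\gamma(1-\eta)(4\gamma-g_t-\eta)\big]H\ge\big[2\gamma-\eta+2\gamma^2(1-\eta)\big]H.\tag{13}$$

Letting $\eta\to0$ in (12) and (13) proves both parts. □

**Remark 3** Suppose that a rule as in part 1 is told that the limiting error is 1. Use $g_t=t\eta$ instead. In the case $t=-1$, take $u=2e$ on $\{y_0,z_0\}$ and zero elsewhere, which gives error 1 and loss at least $4\gamma H$. In the case $0\le t<n$, count also the loss $(4\gamma-g_{t+1})H$ at $y_{t+1}$. As $\eta\to0$, we obtain

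$$c\ge H\min_h\max\{h,\;4\gamma-(1-\gamma)h\}=\frac{4\gamma}{(2-\gamma)(1-\gamma)}.$$

### Proof of Theorem 3

Restrict the actions at each state to the support of $\lambda_k$. Let $\pi_k^-$ minimize the value of this restricted MDP at all states simultaneously, and put $L_k=V^*-V^{\pi_k^-}$. Then $0\le l_k\le L_k\le B_0$.

For every action, $T_aV^{\pi_k}(i)\le V^*(i)$. For an action in the support, the Bellman equation of the minimization gives

$$T_aV^{\pi_k}(i)\ge T_aV^{\pi_k^-}(i)\ge V^*(i)-L_k(i).$$

Choose a policy $\sigma_k$ that maximizes $|\sum_jP(i,a,j)e_k(j)|$ over $a$ at each state $i$. It follows that

$$|\xi_k|\le L_k,\qquad G_k\le L_k+2\gamma|P^{\sigma_k}e_k|.\tag{14}$$

Write $[f]_\mu=(\mathbb E\|f\|_\mu^2)^{1/2}$, and put

$$x_k=[L_k]_\rho+2\gamma\varepsilon,\qquad Z_k=\Big(\sum_jw_{k,j}^2x_j^2\Big)^{1/2},\qquad K=\frac{\sqrt C}{1-\gamma}\ge1.$$

Apply Lemma 3 to $\pi=\pi_{k+1}^-$. Using (7) and the identity $R^\pi(I-\gamma P^\lambda)=I+\gamma R^\pi(P^\pi-P^\lambda)$, we get

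$$L_{k+1}\le R^*s_k+(R^\pi-R^*)\overline\xi_k+\gamma\sum_jw_{k,j}\big(R^\pi(P^\pi-P^{\lambda_j})-R^*(P^{\pi^*}-P^{\lambda_j})\big)e_j.$$

Coverage holds for all policies, so it applies to random ones. It extends to $P^{\lambda_j}$, which is a convex combination of transition matrices of policies. Together with Jensen's inequality, it bounds the three terms in $[\cdot]_\mu$ as follows.

- The first is at most $\kappa KZ_k$, by Lemma 2 and (14).
- The second is at most $2K[\overline\xi_k]_\rho\le2KZ_k$, by (14) and the orthogonality of martingale differences.
- The third is at most $4\gamma K\varepsilon$.

Therefore

$$[L_{k+1}]_\mu\le\Lambda Z_k+4\gamma K\varepsilon.\tag{15}$$

The case $\mu=\rho$ gives $x_{k+1}\le\Lambda Z_k+6\gamma K\varepsilon$.

Set $\theta=\sqrt{1-\alpha}\ge\frac12$, $c_0=8\gamma K\varepsilon$ and $c_1=2\Lambda x_1$. Suppose that $x_j\le c_0+c_1\theta^{j-2}$ for $2\le j\le k$, which is vacuous for $k=1$. We have $w_{k,1}=\theta^{2(k-1)}$ and $w_{k,j}=\alpha\theta^{2(k-j)}$ for $j\ge2$. Summing geometric series,

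$$\sum_{j=2}^kw_{k,j}^2\le\alpha,\qquad\sum_{j=2}^kw_{k,j}^2\theta^{2(j-2)}\le\alpha\theta^{2(k-2)}.$$

Minkowski's inequality and $\Lambda\sqrt\alpha\le\frac14$ give

$$\Lambda Z_k\le\tfrac12c_1\theta^{k-1}+\tfrac14c_0+\tfrac14c_1\theta^{k-2}\le\tfrac14c_0+c_1\theta^{k-1}.\tag{16}$$

Hence $x_{k+1}\le c_0+c_1\theta^{k-1}$, and by induction (16) holds for all $k$. Substituting (16) in (15) and using $x_1\le B_0+2\varepsilon$ proves the theorem. □

## C. Proofs of Section 3

Under Hypothesis 2, $\mu'P^\lambda\le C\overline\mu$ for every distribution $\mu'$ and lottery $\lambda$. Each term of $Q_k$ and $\widetilde Q_{k,j}$ ends with a transition matrix. Thus, for all $\mu$,

$$\mu Q_k\le C\overline\mu,\qquad\mu\widetilde Q_{k,j}\le C\overline\mu.\tag{17}$$

### Proof of Theorem 4

The distance to $\mathcal F$ is a convex function. By Lemma 1 and Hypothesis 1, some $f\in\mathcal F$ therefore satisfies $\|f-V^{\lambda_k}\|_{\overline\mu}\le\varepsilon$. Jensen's inequality gives $\|P^{\lambda_k}h\|_{\overline\mu}\le\sqrt C\|h\|_{\overline\mu}$ for all $h$. By minimality of $V_k$,

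$$\|b_k\|_{\overline\mu}\le\|(I-\gamma P^{\lambda_k})(f-V^{\lambda_k})\|_{\overline\mu}\le(1+\gamma\sqrt C)\varepsilon.$$

Since $\overline\mu>0$, the functions $V_k=V^{\lambda_k}+(I-\gamma P^{\lambda_k})^{-1}b_k$ are uniformly bounded. Apply (4) and (17) with $p=2$, taking for $\mu$ each of the $N$ point masses. □

### Proof of Theorem 5

We use the Pythagorean argument of Tsitsiklis and Van Roy (1999). In $L_2(\rho_{\pi_k})$, both $\Pi_k$ and $P^{\pi_k}$ are non-expansions. So $V_k$ is well defined, and $V_k-\Pi_kV^{\pi_k}=\gamma\Pi_kP^{\pi_k}e_k$. This vector is orthogonal to $\Pi_kV^{\pi_k}-V^{\pi_k}$, whence

$$\|e_k\|_{\rho_{\pi_k}}^2\le\gamma^2\|e_k\|_{\rho_{\pi_k}}^2+\varepsilon^2.$$

By (17), $\|e_j\|_{\mu\widetilde Q_{k,j}}\le\sqrt{\beta C}\,\varepsilon/\sqrt{1-\gamma^2}$. The $V_k$ are bounded because there are finitely many policies. Apply (5) with $p=2$ to each point mass. □
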